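\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\that}{\widehat{\theta}}
\newcommand{\tstar}{\theta^*}
\newcommand{\mhat}{\widehat{\mu}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\He}{He}

\begin{document}

\begin{center}
{\LARGE\bf Fast sparse prediction by semidefinite programming?\\[3pt]
Lower bounds for design-dependent programs\\[3pt] of polynomial size}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Best subset selection predicts at the ``fast'' rate $\sigma^2k\log d/n$ on every design. Zhang, Wainwright and Jordan showed that convex coordinate-separable penalties do not, and asked about stronger convex relaxations. We prove unconditional lower bounds for semidefinite programs that may depend arbitrarily on the design and have size up to $n^{c\log\log n}$, where $d$ is polynomial in $n$.

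First, for i.i.d.\ Gaussian noise and sparsity $k\approx n^{0.35}$, we give a design and a signal distribution on which the entire regularization path of any convex penalty of this size has error at least $\sigma^2n^{-1/2-\epsilon}$ with high probability. The fast rate there is $\sigma^2n^{-0.65}\log n$.

Second, we treat all estimators that solve such a program, with the response entering only through a linear term of the objective. These include the first-moment estimators from fixed levels of the Lasserre and Sherali--Adams hierarchies. If the noise standard deviations may vary within $[(1-\epsilon)\sigma,\sigma]$, none of them improves on the Lasso's worst-case ``slow'' rate $\sigma R/\sqrt n$ by more than a factor $n^\epsilon$. This holds for every $\ell_1$-radius with $n^{-1/2+\epsilon}\le R/\sigma\le n^{1/2-\epsilon}$, at a polynomially large sparsity for which the fast rate is polynomially smaller than the slow rate.
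\end{abstract}

\section{Introduction}

Convex relaxation is the standard way to turn a combinatorial estimator into a tractable one. A larger convex program can approximate the combinatorial problem more closely, so computation can be traded for statistical accuracy~\cite{CJ13}. When one relaxation is found to be suboptimal, it is therefore natural to look for a better one. This paper gives limits on that search for prediction in sparse linear regression.

We observe a deterministic design $X\in\R^{n\times d}$ and a response
\begin{equation}\label{eq:model}
y=X\tstar+w .
\end{equation}
Unless stated otherwise, $w\sim N(0,\sigma^2I_n)$. The vector $\tstar$ lies in the set $\Ball_0(k)$ of vectors with at most $k$ nonzero entries, and the loss of an estimate $\that$ is the prediction error $\frac1n\|X(\that-\tstar)\|_2^2$. We call $X$ \emph{column-normalized} if its columns have norm at most $\sqrt n$, and write $\Ball_1(R)$ for the $\ell_1$-ball of radius $R$.

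Two benchmarks are known. Least squares over $\Ball_0(k)$ has expected error of order at most
\begin{equation}\label{eq:fast}
\frac{\sigma^2k\log d}{n}
\end{equation}
on every design~\cite{RWY11}. The Lasso matches this fast rate under a restricted eigenvalue condition~\cite{BRT09}. On a general column-normalized design, with $\tstar\in\Ball_1(R)$, it guarantees the slow rate
\begin{equation}\label{eq:slow}
\sigma R\sqrt{\frac{\log d}{n}} .
\end{equation}
We ask whether some other convex program of polynomial size, built with full knowledge of $X$, attains~\eqref{eq:fast}, or at least improves on~\eqref{eq:slow}.

\subsection{Lower bounds for particular families of penalties}

That the Lasso itself can miss the fast rate was shown in~\cite{FS11,DHL17,Bellec18}. Our starting point is the work of Zhang, Wainwright and Jordan~\cite{ZWJ17}. They constructed a design on which every convex coordinate-separable penalty has error of order at least $\min\{\sigma^2,\sigma R/\sqrt n\}$, and on which nonconvex separable penalties have local minima that are equally poor. They raised the question of other convex relaxations, and conjectured that fixed levels of the Lasserre and Sherali--Adams hierarchies also miss the fast rate.

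Their design becomes easy after a change of basis. Kelner, Koehler, Meka and Rohatgi~\cite{KKMR21,KKMR22} found Gaussian random designs that defeat preconditioned penalties $\|T\theta\|_1$, even at polylogarithmic sparsity. They later studied the Lasso over an enlarged dictionary of features, and asked how large such a dictionary must be~\cite{KKMR23}. These lower bounds use the algebraic form of the penalty, and so leave room for penalties of other forms.

\subsection{Complexity-theoretic and size lower bounds}

Under worst-case complexity assumptions, polynomial-time estimators with sparse output cannot attain the fast rate~\cite{ZWJ14,FKT15}. For dense output there are lower bounds conditional on the hardness of sparse PCA or of lattice problems~\cite{BDT24,KKMR24,GVV24}.

Unconditional bounds on the size of convex programs come from the theory of extended formulations~\cite{Yan91,FMPTW15,GPT13}. Lee, Raghavendra and Steurer~\cite{LRS15} proved superpolynomial bounds for semidefinite relaxations of constraint satisfaction problems, and exponential bounds have recently followed~\cite{KL26,BI26}. For linear programs, there are also bounds on random instances~\cite{BR20} and bounds in terms of Gaussian width~\cite{Fawzi18}.

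These results concern the optimal \emph{value} of a \emph{relaxation}. An estimator is judged by its optimal \emph{solution}, and its program need not be a relaxation of anything. Moreover, we let the program depend on $X$ without restriction. A hard instance hidden in the design is then of no use, since its solution could be written into the program.

\subsection{Main results of this paper}

We measure a convex program only by the size of its semidefinite description. The bounds hold up to size $n^{c\log\log n}$ with $d$ polynomial in $n$, so they cover every polynomial size.

Theorem~\ref{thm:path} concerns convex penalties, under i.i.d.\ Gaussian noise of known variance. At sparsity $n^{0.35}$, it gives one design and one signal distribution for which every penalty of this size has error at least $\sigma^2n^{-1/2-\epsilon}$ with high probability, even under oracle tuning. Hence no such penalty attains the fast rate on all designs.

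Theorem~\ref{thm:slow} concerns a larger class of programs, in which the squared loss may also be relaxed and $y$ enters through a linear term of the objective. It requires the estimator to tolerate a small variation of the noise level across observations. It shows that the slow rate is then optimal for this class, up to a factor $n^\epsilon$, at polynomial sparsities where the fast rate is much smaller. This proves a form of the conjecture of~\cite{ZWJ17}, namely for first-moment estimators under that noise model, and extends it from the two hierarchies to arbitrary programs of the same size.

Both proofs use a design whose sparse combinations of columns include superpolynomially many nearly orthogonal vectors. Because of cancellation, their typical correlations are polynomially smaller than $1/k$. We show that a small semidefinite program that comes close to these vectors must also fit a large amount of noise.

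Section~\ref{sec:setup} defines the estimators, and Section~\ref{sec:main} states the results. Section~\ref{sec:proofs} contains the proofs, apart from two lemmas that are proved in the appendices. Section~\ref{sec:disc} describes what remains open.

\section{Background and problem set-up}\label{sec:setup}

\subsection{Estimators defined by semidefinite programs}

A set $C\subseteq\R^p$ has a \emph{lift of size $s\ge1$} if
\[
C=\{x:\ \text{there is $u$ with $(x,u)\in\mathcal A$ and $\mathcal M(x,u)\succeq0$}\},
\]
where $\mathcal A$ is an affine subspace and $\mathcal M$ is an affine map into the symmetric $s\times s$ matrices. The coefficients are arbitrary real numbers, and $u$ may have any finite dimension. Affine images and affine sections do not increase the size, and sizes add under intersection. A half-space has size $1$, and a Euclidean ball in $\R^n$ has size at most $n+1$. Sets with a lift are convex and semialgebraic, so the events that we define from them are measurable.

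A \emph{convex penalty of size $s$} is a function $g:\R^d\to\R\cup\{+\infty\}$ whose epigraph has a lift of size $s$. Its \emph{regularization path} is
\begin{equation}\label{eq:path}
\widehat\Theta_g(y)=\big\{\that:\ g(\that)<\infty,\ \text{and }\|y-X\that\|_2\le\|y-X\theta\|_2\text{ whenever }g(\theta)\le g(\that)\big\}.
\end{equation}
For every $\lambda>0$, the path contains the minimizers of $\|y-X\theta\|_2^2+\lambda g(\theta)$ and of $\|y-X\theta\|_2+\lambda g(\theta)$. It also contains the least-squares solutions over every sublevel set of $g$.

A \emph{semidefinite estimator of size $s$} is a measurable map $y\mapsto\that(y)$ for which there is a set $\K\subseteq\R^d\times\R$, with a lift of size $s$, such that for every $y$ and some $\widehat t(y)$,
\begin{equation}\label{eq:sdp}
(\that(y),\widehat t(y))\in\arg\min_{(\theta,t)\in\K}\big\{t-\ip{y}{X\theta}\big\}.
\end{equation}
Both $g$ and $\K$ may depend in any way on $(X,k,R,\sigma)$, but not on $y$. We give some examples.

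\paragraph{Structured penalties:}
The weighted, group, fused and preconditioned Lasso penalties have polynomial size, provided that they have polynomially many terms. So does the Lasso over any dictionary of polynomial size. Least squares penalized by $\lambda g$, with $\lambda$ fixed, is a semidefinite estimator. One takes $\K=\{(\theta,t):t\ge\frac12\|X\theta\|_2^2+\lambda g(\theta)\}$, which adds $O(n)$ to the size.

\paragraph{Spectral penalties:}
The nuclear norm and the operator norm of any polynomially large matrix that depends linearly on $\theta$ have polynomial size. So do sum-of-squares relaxations of atomic norms at a fixed level.

\paragraph{Moment hierarchies:}
Express sparsity by $z_j^2=z_j$, $\theta_j(1-z_j)=0$ and $\sum_jz_j\le k$. Level $\ell$ of the Lasserre or Sherali--Adams hierarchy minimizes
\[
\widetilde\E\|y-X\theta\|_2^2=\|y\|_2^2-2\ip{y}{X\widetilde\E\theta}+\widetilde\E\|X\theta\|_2^2
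\]
over a set of pseudo-expectations $\widetilde\E$ with a lift of size $d^{O(\ell)}$. When the minimum is attained, the first moment $\widetilde\E\theta$ is a semidefinite estimator. One may add any polynomial number of cuts that do not involve $y$.

\subsection{Prediction error attained within the class}

Suppose that the noise coordinates are independent centered Gaussians with variances at most $\sigma^2$. The bound~\eqref{eq:fast} remains valid in this case. Least squares over $\Ball_1(R)$ is a semidefinite estimator of size $O(n+d)$. For $\tstar\in\Ball_1(R)$ it satisfies
\[
\|X(\that-\tstar)\|_2^2\le\ip{w}{X(\that-\tstar)}\le2R\|X^Tw\|_\infty ,
\]
so it attains~\eqref{eq:slow} on every column-normalized design.

Best subset selection is also a semidefinite estimator. The usual disjunctive formulation of the convex hull, over all supports, of the sets $\{t\ge\frac12\|X\theta\|_2^2\}$ has size $(n+1)\binom dk$. Thus a lower bound above the fast rate for the class~\eqref{eq:sdp} must use the size restriction, and must let $k$ grow.

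\section{Main results}\label{sec:main}

Logarithms are natural. The phrase ``$n$ is large'' means that $n$ exceeds a threshold that depends only on $\epsilon$.

\subsection{A lower bound for convex penalties}

\begin{theorem}\label{thm:path}
For every $\epsilon\in(0,1/4)$ there are constants $q,c>0$ with the following property. Let $n$ be large, $d\ge n^q$, $k\ge n^{0.35}$ and $\sigma>0$, and put $S=n^{c\log\log n}$. There are a column-normalized design $X\in\R^{n\times d}$ and a distribution $\pi$ on $\Ball_0(k)\cap\Ball_1(3\sigma n^{1/4})$ such that every convex penalty $g$ of size at most $S$ satisfies
\[
\Prob\Big[\inf_{\that\in\widehat\Theta_g(y)}\frac1n\|X(\that-\tstar)\|_2^2\ \ge\ \frac{\sigma^2}{n^{1/2+\epsilon}}\Big]\ \ge\ 1-\frac2S .
\]
The probability is over independent $\tstar\sim\pi$ and $w\sim N(0,\sigma^2I_n)$.
\end{theorem}

For the smallest permitted $d$ and $k$, the fast rate is of order $\sigma^2n^{-0.65}\log n$. The gap is therefore a factor $n^{0.15-\epsilon}$, up to a logarithm.

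The infimum is inside the probability, so the tuning parameter may depend on $y$ and even on $\tstar$. The distribution $\pi$ does not depend on $g$. By a union bound, the conclusion survives, with probability $1-2/\sqrt S$, an oracle choice among any $\sqrt S$ penalties fixed in advance.

\subsection{Optimality of the slow rate for semidefinite estimators}

The signals in Theorem~\ref{thm:path} have a large $\ell_1$-norm, so that bound does not match~\eqref{eq:slow}. The next one does. Define
\[
L=\frac{R\sqrt n}{\sigma}\qquad\text{and}\qquad H=\min\big\{L,\sqrt{n/L}\big\}.
\]
Up to logarithms, the slow rate is $\sigma^2L/n$ and the fast rate is $\sigma^2k/n$.

\begin{theorem}\label{thm:slow}
For every $\epsilon\in(0,1/4)$ there are constants $q,c>0$ with the following property. Let $n$ be large, $d\ge n^q$, $n^\epsilon\le L\le n^{1-\epsilon}$ and $k\ge LH^{-0.3}$. There is a column-normalized design $X\in\R^{n\times d}$ such that every semidefinite estimator of size at most $n^{c\log\log n}$ satisfies
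\[
\sup_{\tstar\in\Ball_0(k)\cap\Ball_1(R)}\ \ \sup_{\sigma_1,\dots,\sigma_n\in[(1-\epsilon)\sigma,\,\sigma]}\ \E\Big[\frac1n\|X(\that-\tstar)\|_2^2\Big]\ \ge\ n^{-\epsilon}\,\frac{\sigma R}{\sqrt n},
\]
where the noise coordinates $w_i\sim N(0,\sigma_i^2)$ are independent.
\end{theorem}

For example, let $R=\sigma$, $k=\lceil n^{0.425}\rceil$ and $d=\lceil n^q\rceil$. The constrained Lasso has error $O(\sigma^2\sqrt{\log n/n})$, and no semidefinite estimator of polynomial size does better than $\sigma^2n^{-1/2-\epsilon}$ in the worst case. Best subset selection has error $O(\sigma^2n^{-0.575}\log n)$. The lower bound applies to the first-moment estimators of both hierarchies, up to a level proportional to $\log\log n$.

\subsection{The underlying geometric bounds}

For a bounded set $C\subseteq\R^n$, write $h_C(w)=\sup_{\mu\in C}\ip w\mu$. In this subsection $w\sim N(0,I_n)$. Both theorems rest on the following construction.

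\begin{proposition}\label{prop:design}
For every $\epsilon\in(0,1/4)$ there are $q,c>0$ such that the following holds for large $n$, with $S=n^{c\log\log n}$. There are a matrix $X\in\{-1,1\}^{n\times d}$ with $d\le n^q$ and a finite family of vectors $(\theta^\omega)_{\omega\in\Omega}$ with these properties.
\begin{enumerate}
\item[(a)] Each $\theta^\omega$ has at most $n^{(\log2)/2}$ nonzero entries and satisfies $\|\theta^\omega\|_1\le3n^{-1/4}$. The vector $v_\omega=X\theta^\omega$ has unit norm.
\item[(b)] Let $C$ be a subset of the unit ball with a lift of size at most $2S$. Suppose that, for at least a fraction $1/S$ of the indices $\omega$, some $\mu\in C$ has $\ip{\mu}{v_\omega}\ge1/4$. Then $\Prob[h_C(w)\le n^{1/4-\epsilon}]\le1/(2S)$.
\end{enumerate}
\end{proposition}

Part (b) follows from a bound that involves only pairwise correlations.

\begin{proposition}\label{prop:width}
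Let $v$ be a random unit vector with finitely many values, and let $v'$ be an independent copy. Suppose that $\kappa\in(0,1]$ and the integer $J\ge1$ satisfy
\begin{equation}\label{eq:overlap}
\Prob\big[|\ip v{v'}|>\kappa\big]\le\kappa^{2J}.
\end{equation}
Let $C$ be a subset of the unit ball with a lift of size $s$ that contains, for each value of $v$, a point $\mu_v$ with $\ip{\mu_v}v\ge1/4$. Then, for a universal constant $c_0>0$,
\[
1+\E\,h_C(w)\ \ge\ \frac{c_0}{s^{2/J}\sqrt\kappa\,\big(J\log(e/\kappa)\big)^4}.
\]
\end{proposition}

The proof follows the strategy of~\cite{LRS15}, which replaces a positive semidefinite factorization by a low-degree sum of squares. Its last step is a form of pseudo-calibration~\cite{BHKKMP19}.

The closest antecedent of our smoothing step, Lemma~\ref{lem:sqrt}, is Theorem~3.4 of~\cite{BI26}. That theorem approximates a noise-smoothed positive semidefinite function on the Boolean cube by a low-degree square. It uses a rectangular factor, because the square root of a smooth matrix function can have large high-degree parts. We show that in Gaussian space the square root itself works, once the noise correlation is averaged over a short interval.

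\section{Proofs}\label{sec:proofs}

By rescaling we take $\sigma=1$. A design with fewer than $d$ columns is completed with zero columns.

\subsection{Proof of Theorem~\ref{thm:path}}

Apply Proposition~\ref{prop:design} with $\epsilon/4$ in place of $\epsilon$. Let $\pi$ be the law of $\sqrt n\,\theta^\omega$ for uniform $\omega$. Since $(\log2)/2<0.35$, it has the required support.

Put $r=n^{1/4-\epsilon/2}$. Call $\that$ a \emph{success} for $(\omega,w)$ if
\[
\that\in\widehat\Theta_g(\sqrt n\,v_\omega+w)\qquad\text{and}\qquad\|X\that-\sqrt n\,v_\omega\|_2\le r .
\]
Suppose, for a contradiction, that a success exists with probability greater than $2/S$. Let $\Omega'$ be the set of $\omega$ for which one exists with conditional probability greater than $1/S$. Then $|\Omega'|\ge|\Omega|/S$.

\paragraph{Choosing a sublevel set:}
Fix $\omega\in\Omega'$, and let $V_\omega$ be the set of values $g(\that)$ over all $w$ and all successes for $(\omega,w)$. Take a nonincreasing sequence in $V_\omega$ that tends to $\inf V_\omega$, and take it constant if the infimum is attained. As $\ell$ runs along this sequence, the events
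\[
\{w:\ \text{some success for $(\omega,w)$ has }g(\that)\ge\ell\}
\]
increase to the event that a success exists. Hence one of them, for a value $\ell_\omega\in V_\omega$, has probability greater than $1/S$.

Let $\omega_0$ maximize $\ell_\omega$ over $\Omega'$, and define
\[
C=\Big\{\frac{X\theta}{2\sqrt n}:\ g(\theta)\le\ell_{\omega_0},\ \|X\theta\|_2\le2\sqrt n\Big\}.
\]
This set has a lift of size at most $S+n+1\le2S$. For each $\omega\in\Omega'$ there is a success with value $\ell_\omega\le\ell_{\omega_0}$. It gives a point of $C$ whose inner product with $v_\omega$ is at least $(\sqrt n-r)/(2\sqrt n)\ge1/4$. So Proposition~\ref{prop:design}(b) applies to $C$.

\paragraph{Bounding its support function:}
Put $x=\sqrt n\,v_{\omega_0}$. Let $\that$ be a success for $(\omega_0,w)$ with $g(\that)\ge\ell_{\omega_0}$, and put $e=X\that-x$. By~\eqref{eq:path}, $X\that$ is the projection of $x+w$ onto a convex set that contains $2\sqrt n\,C$. Thus $\ip{w-e}{\mu-x-e}\le0$ for all $\mu\in2\sqrt n\,C$, and so
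\[
\ip w\mu\le\ip wx+\ip we+\ip e{\mu-x}\le\sqrt n\,|\ip w{v_{\omega_0}}|+r\|w\|_2+3r\sqrt n .
\]
For large $n$, we have $|\ip w{v_{\omega_0}}|\le r$ and $\|w\|_2\le2\sqrt n$ outside an event of probability less than $1/(2S)$. Therefore
\[
h_C(w)\le3r\le n^{1/4-\epsilon/4}
\]
with probability greater than $1/(2S)$. This contradicts Proposition~\ref{prop:design}(b). \qed

\subsection{Proof of Theorem~\ref{thm:slow}}

In the preceding proof, the term $\ip we$ was harmless because the signal had norm $\sqrt n$. For signals of bounded $\ell_1$-norm we control it in two other ways. We use many copies of the design, so that an accurate estimator must be very close to zero on a typical inactive copy. On an active copy, we compare two noise levels.

Put $\nu=\lfloor H\rfloor$, $n_1=\nu^2$, $\eta=\epsilon/10$ and $\tau=1-\epsilon$. Note that $n^\epsilon/4\le n_1\le n$. Apply Proposition~\ref{prop:design} with sample size $n_1$ and parameter $\eta$. Call the resulting design $X_1$ and the resulting size bound $S_1$. For a suitable $c>0$ we have $S_1\ge n^{c\log\log n}$. Define
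\[
\rho=n_1^{1/4-2\eta}\qquad\text{and}\qquad r_0=\rho^2/\nu=n_1^{-4\eta}.
\]

\begin{lemma}\label{lem:block}
Let $\K_1\subseteq\R^{n_1}\times\R$ have a lift of size at most $S_1$. For each $y$, let $(\mhat(y),\widehat t(y))$ minimize $t-\ip y\mu$ over $(\mu,t)\in\K_1$, with $\mhat$ measurable. Let $\omega$ be uniform, and let $w\sim N(0,I_{n_1})$ be independent of it. For large $n$, at least one of the following events has probability at least $1/10$:
\[
\|\mhat(w)\|_2>r_0,\qquad
\|\mhat(\rho v_\omega+w)-\rho v_\omega\|_2>\frac\rho2,\qquad
\|\mhat(\rho v_\omega+\tau w)-\rho v_\omega\|_2>\frac\rho2 .
\]
\end{lemma}

We first deduce the theorem and then prove the lemma.

\paragraph{The design:}
Let $b=\lfloor L/\nu\rfloor$, so that $L/2\le b\nu\le L$. Let $X$ be block diagonal with $b\nu$ blocks equal to $(\sqrt n/\nu)X_1$. The blocks occupy $b\nu^3\le L\nu^2\le n$ rows, and any remaining rows are zero. The columns of the blocks have norm $\sqrt n$, and their number is polynomial in $n$.

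\paragraph{The prior:}
Divide the blocks into $b$ groups of $\nu$ blocks, and treat the groups independently. With probability $1/2$, no block of a group is active. Otherwise one block, chosen uniformly, is active.

An active block has coefficient vector $(\rho\nu/\sqrt n)\theta^\omega$ for uniform $\omega$, so that its mean is $\rho v_\omega$. Its noise level is $1$ or $\tau$ with equal probability. All other coefficients are zero, and all other rows have noise level $1$. For large $n$, Proposition~\ref{prop:design}(a) gives
\[
\|\tstar\|_0\le b\nu^{\log2}\le LH^{-0.3}\le k,
\qquad
\|\tstar\|_1\le\frac{3b\nu\,n_1^{-2\eta}}{\sqrt n}\le\frac L{\sqrt n}=R .
\]

\paragraph{The error on one block:}
Fix a block $j$, and consider three disjoint scenarios. In the first, its group has no active block. In the second and third, block $j$ is active with noise level $1$ and $\tau$ respectively. Their probabilities are $1/2$, $1/(4\nu)$ and $1/(4\nu)$. In all three, the responses $y_{-j}$ outside the block have the same law and are independent of the signal and noise inside it.

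Fix $y_{-j}$. Let $\K_1$ be the image of $\K$ under the linear map
\[
(\theta,t)\mapsto\big((X\theta)_j,\ t-\ip{y_{-j}}{(X\theta)_{-j}}\big).
\]
Then $\K_1$ and the map $y_j\mapsto(X\that(y))_j$ satisfy the assumptions of Lemma~\ref{lem:block}. After averaging over $y_{-j}$, the expected squared error on block $j$ is at least
\[
\frac1{10}\min\Big\{\frac{r_0^2}2,\ \frac{\rho^2}{16\nu}\Big\}\ge\frac{r_0^2}{160},
\]
where we used $\rho^2/\nu=r_0\ge r_0^2$. Summing over the blocks gives
\[
\E\|X(\that-\tstar)\|_2^2\ge\frac{L\,n^{-0.8\epsilon}}{320}\ge L\,n^{-\epsilon}
\]
for large $n$. The theorem follows because $L/n=R/\sqrt n$. \qed

\paragraph{Proof of Lemma~\ref{lem:block}:}
Suppose that all three events have probability less than $1/10$. The function
\[
F(y)=\max_{(\mu,t)\in\K_1}\{\ip y\mu-t\}
\]
is convex, and $\mhat(y)$ is a subgradient at $y$. The set $G=\{w:\|\mhat(w)\|_2\le r_0,\ \|w\|_2\le2\nu\}$ has probability at least $0.8$ for large $n$. Fix $w_0\in G$, and translate $\K_1$ in the coordinate $t$ so that $F(w_0)=0$. The subgradient inequalities at $w_0$ and at $w$ give
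\begin{equation}\label{eq:flat}
F(y)\ge-5\rho^2\quad\text{if }\|y\|_2\le3\nu,
\qquad\qquad
F(w)\le4\rho^2\quad\text{if }w\in G .
\end{equation}

For at least half of the indices $\omega$, there is a $w\in G$ for which neither the second nor the third event occurs. Fix such a pair. Put $y_1=\rho v_\omega+w$, $y_2=\rho v_\omega+\tau w$ and $\mu=\mhat(y_2)$. Then
\[
F(y_1)\le F(w)+\ip{\mhat(y_1)}{\rho v_\omega}\le6\rho^2 .
\]
The subgradient inequality at $y_2$, with~\eqref{eq:flat}, now gives
\begin{equation}\label{eq:twolevels}
\epsilon\ip\mu w\le F(y_1)-F(y_2)\le11\rho^2 .
\end{equation}
It follows that
\[
\widehat t(y_2)=\ip{y_2}\mu-F(y_2)\le\frac32\rho^2+\frac{11(1-\epsilon)}\epsilon\rho^2+5\rho^2\le\frac{11\rho^2}\epsilon .
\]

Consider the set
\[
C=\Big\{\frac{\mu'}{2\rho}:\ (\mu',t)\in\K_1\text{ for some }t\le\frac{11\rho^2}{\epsilon},\ \|\mu'\|_2\le2\rho\Big\},
\]
which has a lift of size at most $S_1+n_1+2\le2S_1$. It contains $\mu/(2\rho)$, whose inner product with $v_\omega$ is at least $1/4$. So Proposition~\ref{prop:design}(b) applies to $C$. On the other hand, every $w\in G$ satisfies
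\[
h_C(w)\le\frac{F(w)+11\rho^2/\epsilon}{2\rho}\le\frac{8\rho}\epsilon\le n_1^{1/4-\eta}
\]
for large $n$. This is a contradiction. \qed

\subsection{Proof of Proposition~\ref{prop:design}}

Put $\eta=\epsilon/2$. By Stirling's formula, there is an integer $q\ge4$ with $(q!)^{1/q}/q\le e^{-(1-\eta)}$. Let $D=\lfloor\frac12\log n\rfloor$ and $M=qD$, and write $[M]=\{1,\dots,M\}$.

\paragraph{The design and the signals:}
Index the columns by the maps $z:[M]\to\{-1,1\}$, so that $d=2^M\le n^q$. Draw $u_{ij}$, for $i\le n$ and $j\le D$, independently and uniformly from $[M]$, and set
\[
X_{iz}=\prod_{j=1}^Dz(u_{ij}).
\]
Thus $X$ consists of randomly chosen rows of a Walsh--Hadamard matrix.

Let $\Omega$ be the set of colorings $\omega:[M]\to[D]$ that use each color exactly $q$ times. Let $E_\omega$ be the set of rows $i$ for which $u_{i1},\dots,u_{iD}$ receive distinct colors. The polarization identity behind Glynn's formula for the permanent~\cite{Glynn10} gives
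\begin{equation}\label{eq:polar}
2^{-D}\sum_{\xi:[D]\to\{-1,1\}}\Big(\prod_{a=1}^D\xi(a)\Big)X_{i,\,\xi\circ\omega}=\mathbf 1[i\in E_\omega].
\end{equation}
Indeed, the left side is $1$ if every color occurs an odd number of times among the $D$ points, and is $0$ otherwise.

So $\mathbf 1_{E_\omega}$ is a combination of $2^D\le n^{(\log2)/2}$ columns, with coefficients of $\ell_1$-norm $1$. Let $\theta^\omega$ be this coefficient vector divided by $|E_\omega|^{1/2}$. Then $v_\omega=\mathbf 1_{E_\omega}/|E_\omega|^{1/2}$.

\paragraph{Overlaps are permanents:}
A row lies in $E_\omega$ with probability $p=D!/D^D\ge e^{-D}$. For two colorings, let $\Gamma_{ab}=|\omega^{-1}(a)\cap\omega'^{-1}(b)|$. This matrix has row sums $q$. The number of $D$-element sets that have distinct colors under both colorings is $\per\Gamma$. Hence
\[
\Prob[i\in E_\omega\cap E_{\omega'}]=\frac{D!\,\per\Gamma}{M^D}=p\,\frac{\per\Gamma}{q^D}.
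\]

Call the pair $(\omega,\omega')$ \emph{good} if at most $\eta D$ rows of $\Gamma$ contain an entry larger than $1$. Br\'egman's theorem~\cite{Bregman73} states that a square zero--one matrix with positive row sums $r_a$ has permanent at most $\prod_a(r_a!)^{1/r_a}$. Each factor increases with $r_a$. For a good pair, expand $\per\Gamma$ along the exceptional rows, each of which contributes a factor of at most $q$, and apply this theorem to the other rows. We obtain
\begin{equation}\label{eq:per}
\frac{\per\Gamma}{q^D}\le\Big(\frac{(q!)^{1/q}}q\Big)^{(1-\eta)D}\le e^{-(1-2\eta)D}.
\end{equation}

\paragraph{Almost all pairs are good:}
Fix $\omega$, and let $\omega'$ be uniform. If the pair is not good, then $b=\lceil\eta D\rceil$ classes of $\omega$ each contain two points of equal color under $\omega'$. There are at most $2^Dq^{2b}$ ways to choose these classes and points.

Reveal the colors of the chosen points one at a time. At least $M-2D\ge qD/2$ points are unrevealed at every step. So the second point from a class matches the first with conditional probability at most $2/D$. For large $n$, this gives
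\begin{equation}\label{eq:bad}
\Prob[(\omega,\omega')\text{ is not good}]\le2^D\Big(\frac{2q^2}D\Big)^{b}\le D^{-\eta D/2}=n^{-(\eta/4+o(1))\log\log n}.
\end{equation}

\paragraph{Fixing the rows:}
The variable $|E_\omega|$ is binomial with mean $np\ge e^D$. By~\eqref{eq:per}, for a good pair, $|E_\omega\cap E_{\omega'}|$ is binomial with mean at most $a:=np\,e^{-(1-2\eta)D}$. Note that $a\ge e^{2\eta D}$. The Chernoff bounds give
\[
\Prob\big[|E_\omega|<np/2\big]\le e^{-np/8},\qquad\Prob\big[|E_\omega\cap E_{\omega'}|>2a\big]\le e^{-a/3}.
\]
There are at most $D^{2qD}$ pairs. So for large $n$ we can fix the rows in such a way that none of these events occurs.

Then $|E_\omega|\ge\sqrt n/(2e)$, which completes the proof of part (a). Moreover, every good pair satisfies
\[
0\le\ip{v_\omega}{v_{\omega'}}\le4e^{-(1-2\eta)D}\le\kappa:=n^{-1/2+2\eta}.
\]

\paragraph{Proof of part (b):}
Let $c=\eta^2/20$ and $J=\lfloor(\eta/5)\log\log n\rfloor$. Let $v=v_\omega$, with $\omega$ uniform among the indices specified in part (b). By~\eqref{eq:bad}, for large $n$,
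\[
\Prob\big[|\ip v{v'}|>\kappa\big]\le S^2\,n^{-(\eta/4+o(1))\log\log n}\le n^{-J}\le\kappa^{2J},
\]
because $\eta/4-\eta^2/10>\eta/5$. Also $(2S)^{2/J}=n^{\eta/2+o(1)}$. Proposition~\ref{prop:width} therefore gives
\[
\E\,h_C(w)\ge n^{1/4-3\eta/2-o(1)}\ge2n^{1/4-\epsilon}.
\]
The function $h_C$ is $1$-Lipschitz. By Gaussian concentration, $\Prob[h_C(w)\le n^{1/4-\epsilon}]\le\exp(-n^{1/2-2\epsilon}/2)$, which is at most $1/(2S)$ for large $n$. \qed

\subsection{Proof of Proposition~\ref{prop:width}}

For vector- or matrix-valued functions of $w\sim N(0,I_n)$, let $\ip\cdot\cdot$ and $\|\cdot\|$ denote the $L^2$ inner product and norm, formed from the Euclidean or Frobenius inner product. Let $\Pi_{\le N}$ be the orthogonal projection onto polynomials of degree at most $N$, and let $\Pi_{>N}=I-\Pi_{\le N}$. We write $\He_j$ for the monic Hermite polynomials. The noise operator is
\[
T_tf(w)=\E_zf\big(tw+\sqrt{1-t^2}\,z\big),\qquad z\sim N(0,I_n).
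\]
It is self-adjoint and multiplies the Hermite component of degree $j$ by $t^j$.

We need two lemmas. The first is a version of the factorization theorem for lifts~\cite{FMPTW15,GPT13}, with a normalization in the spirit of~\cite{BDP15}.

\begin{lemma}\label{lem:factor}
Let $C\subseteq\R^n$ have a lift of size $s$, and let $(\mu_v)$ be a finite family of points of $C$. For $r>0$, let $G=\{w:|\ip w\mu|\le r\text{ for all }\mu\in C\}$. There are positive semidefinite matrices $B_v$ of order at most $s+1$ with $\tr B_v\le s+1$, and a measurable matrix function $A$ with $0\preceq A(w)\preceq I$, such that
\[
\tr\big(A(w)B_v\big)=\ell_v(w)\,\mathbf 1_G(w),\qquad\text{where }\ell_v(w)=\frac12-\frac{\ip w{\mu_v}}{2r}.
\]
\end{lemma}

\begin{lemma}\label{lem:sqrt}
For an integer $m\ge1$, put $N=8(m+1)^3$ and $\delta=(8N)^{-1/2}$. Let $A$ be a measurable matrix function on $\R^n$ with $0\preceq A\preceq I$, and let $P=\delta^{-1}\int_0^\delta T_tA\,dt$. Then the pointwise square root of $P$ satisfies
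\[
\|\Pi_{>N}(P^{1/2}u)\|\le3\cdot2^{-m/2}\qquad\text{for every fixed unit vector }u .
\]
\end{lemma}

They are proved in Appendices~\ref{app:factor} and~\ref{app:sqrt}.

\paragraph{Set-up:}
Put $\Lambda=J\log(e/\kappa)$ and $s_1=s+1$. We may assume that $s\le\kappa^{-J}$, since otherwise the claim holds with $c_0=1$. We can then choose an integer $m$ with $J\le m=O(\Lambda)$ such that
\begin{equation}\label{eq:m}
8s_1^2(J+1)\,\kappa^{-J/2}\,2^{-m/2}\le\tfrac12 .
\end{equation}
Apply Lemma~\ref{lem:factor} with $r=\E\,h_C(w)+2\sqrt m\ge2$. Gaussian concentration gives $\Prob[w\notin G]\le2e^{-2m}$.

Let $N$, $\delta$ and $P$ be as in Lemma~\ref{lem:sqrt}, and put $Y=P^{1/2}$ and $Q=\Pi_{\le N}Y$. Then
\[
\|Q\|\le\|Y\|\le\sqrt{s_1}\qquad\text{and}\qquad\|Q-Y\|\le3\sqrt{s_1}\,2^{-m/2}.
\]
For each value of $v$, let $\partial_v$ be the derivative in direction $v$, and define
\[
f_i=\frac1{i!}(\partial_v^iQ)\,B_v^{1/2},\qquad a_j=\sum_{i+i'=j}\ip{f_i}{f_{i'}}.
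\]
For every $x>0$,
\begin{equation}\label{eq:square}
0\le\Big\|\sum_{i\le J}x^if_i\Big\|^2=\sum_{j\le J}a_jx^j+\sum_{\substack{i,i'\le J\\ i+i'>J}}x^{i+i'}\ip{f_i}{f_{i'}}.
\end{equation}
We take $x=\alpha/\sqrt{\kappa N}$ with $\alpha=s_1^{-2/J}/4$, and bound the two sums in turn.

\paragraph{The low-order terms:}
Let $Z=\ip wv$ and $j\le J$. The Leibniz rule and Gaussian integration by parts give
\[
a_j=\frac1{j!}\,\E\big[\He_j(Z)\,\|Q(w)B_v^{1/2}\|_F^2\big].
\]
We first replace $Q$ by $Y$. Multiplication by $\He_j(Z)$ equals $\sum_i\binom ji(\partial_v^*)^i\partial_v^{j-i}$, where $\partial_v^*=Z-\partial_v$. Both $\partial_v$ and $\partial_v^*$ have norm at most $\sqrt{2N}$ on polynomials of degree less than $2N$. Hence $\|\He_j(Z)Q\|\le(8N)^{j/2}\sqrt{s_1}$. The same bound holds for $Y$, because $\|Y(w)\|_F\le\sqrt{s_1}$ and $\E\He_j(Z)^2=j!$. So the replacement changes $a_j$ by at most
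\[
\|(Q-Y)B_v^{1/2}\|\cdot\|\He_j(Z)(Q+Y)B_v^{1/2}\|\le6s_1^2(8N)^{j/2}2^{-m/2}.
\]
Since $\|YB_v^{1/2}\|_F^2=\tr(PB_v)$, the resulting quantity is
\[
\frac{\delta^j}{(j+1)\,j!}\,\E\big[\He_j(Z)\,\ell_v(w)\,\mathbf 1_G(w)\big].
\]
The $L^4$ norm of $\ell_v$ is at most $1$. By H\"older's inequality, removing $\mathbf 1_G$ changes this quantity by at most $\Prob[w\notin G]^{1/4}\le2\cdot2^{-m/2}$. It then equals $1/2$ for $j=0$, equals $-\delta\ip v{\mu_v}/(4r)$ for $j=1$, and vanishes for $j\ge2$.

Finally, $x^j(8N)^{j/2}=(8\alpha^2/\kappa)^{j/2}\le\kappa^{-J/2}$. With~\eqref{eq:m}, this shows that for every $v$,
\begin{equation}\label{eq:low}
\sum_{j\le J}a_jx^j\le1-\frac{\delta x}{16r}.
\end{equation}

\paragraph{The high-order terms:}
Let $i\le J$. By~\eqref{eq:overlap}, the second-moment matrix of $v^{\otimes i}$ has Frobenius norm $(\E\ip v{v'}^{2i})^{1/2}\le2\kappa^i$. Its operator norm obeys the same bound. The polynomial $Q$ does not depend on $v$ and has degree at most $N$, so its tensor of derivatives satisfies $\|\nabla^iQ\|^2\le N^i\|Q\|^2$. Therefore
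\[
\E_v\|f_i\|^2\le s_1\,\E_v\|\partial_v^iQ\|^2\le2s_1^2(\kappa N)^i .
\]
At most $2^j$ pairs $(i,i')$ have sum $j$. By the Cauchy--Schwarz inequality, the last sum in~\eqref{eq:square} has expectation at most
\[
2s_1^2\sum_{j>J}(2\alpha)^j\le2s_1^2(2\alpha)^J\le1 .
\]

Averaging~\eqref{eq:square} over $v$ and using~\eqref{eq:low}, we conclude that
\[
r\ge\frac{\delta x}{32}=\frac{\alpha}{32\sqrt8\,N\sqrt\kappa}.
\]
The proposition follows, because $r\le2\sqrt m\,(1+\E\,h_C(w))$, $N\sqrt m=O(\Lambda^4)$ and $\alpha\ge s^{-2/J}/16$. \qed

\section{Discussion}\label{sec:disc}

The failure of convex separable penalties found in~\cite{ZWJ17} persists, at larger sparsity, for every convex penalty with a semidefinite description of polynomial size. When the noise variances are allowed to vary slightly, relaxing the loss as well does not help, and the Lasso has the best worst-case exponent among these programs. We close with three limitations, each of which suggests a question.

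First, our sparsity is a power of $n$. The construction uses $2^D$ columns to produce correlations near $e^{-D}$, so the error in Theorem~\ref{thm:path} is roughly $\sigma^2k^{1.4}/n$. We do not know whether a gap superpolynomial in $k$ is possible for programs that may depend arbitrarily on the design.

Second, Theorem~\ref{thm:slow} uses unequal noise variances, in inequality~\eqref{eq:twolevels}. Our argument does not exclude a program that beats the slow rate by exploiting an exactly known common variance. For convex penalties, Theorem~\ref{thm:path} rules out the fast rate even in that case.

Third, the theorems concern the solution of the program itself, without subsequent rounding. Some restriction of this kind is unavoidable, since arbitrary post-processing could run best subset selection. Programs that depend on $y$ in other ways are in general not covered. Examples are the Dantzig selector and higher relaxations of the Boolean reformulation of~\cite{PWE15}, in which $\theta$ has been eliminated. It would be interesting to treat natural rounding schemes, and short adaptive sequences of programs.

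\appendix

\section{Proof of Lemma~\ref{lem:factor}}\label{app:factor}

For each $v$, choose $u_v$ with $(\mu_v,u_v)\in\mathcal A$ and $\mathcal M(\mu_v,u_v)\succeq0$. Let $B_v$ be block diagonal, with blocks $\mathcal M(\mu_v,u_v)$ and $1$. We claim that for $w\in G$ and all real numbers $(\lambda_v)$,
\begin{equation}\label{eq:pos}
\sum_v\lambda_vB_v\succeq0\quad\Longrightarrow\quad\sum_v\lambda_v\ell_v(w)\ge0 .
\end{equation}
The last diagonal entry shows that $\sum_v\lambda_v\ge0$. If this sum is positive, rescale it to be $1$. Then $\sum_v\lambda_v\mu_v\in C$, because $\mathcal A$ and $\mathcal M$ are affine, and the claim follows from the definition of $G$. If the sum is zero, increase one coefficient slightly and pass to the limit.

Restrict the matrices $B_v$ to the range of their sum. Their convex hull then contains a positive definite matrix. Apply a common congruence so that an element of this hull with maximal determinant becomes $I$. Neither operation affects~\eqref{eq:pos}. The derivative of $\log\det$ at $I$ in the direction $B_v-I$ is nonpositive, so $\tr B_v\le\tr I\le s+1$.

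Fix $w\in G$. By~\eqref{eq:pos}, the assignment $B_v\mapsto\ell_v(w)$ defines a linear functional on the span of the $B_v$ that is nonnegative on positive semidefinite matrices. The span contains $I$, an interior point of the positive semidefinite cone. By Krein's extension theorem, the functional extends to a nonnegative functional on all symmetric matrices. The extension has the form $B\mapsto\tr(A(w)B)$ with $A(w)\succeq0$.

Since $I$ is a convex combination of the $B_v$ and $\ell_v(w)\le1$, we have $\tr A(w)\le1$. Hence $A(w)\preceq I$. Among the valid choices of $A(w)$, take the one of least Frobenius norm, and put $A(w)=0$ for $w\notin G$. This function is semialgebraic, and therefore measurable. \qed

\section{Proof of Lemma~\ref{lem:sqrt}}\label{app:sqrt}

We show that multiplication by $P$ remains almost positive after conjugation by an exponential weight in the Hermite degree. As in the argument of Combes and Thomas~\cite{CT73}, this forces its resolvents to decay.

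Write $f=\sum_pf_p$ for the Hermite decomposition of a vector-valued function. For independent standard Gaussian vectors $w'$ and $z$, define the isometry $U_tf(w',z)=f(tw'+\sqrt{1-t^2}\,z)$. Then
\begin{equation}\label{eq:dilate}
\ip f{(T_tA)g}=\ip{U_tf}{A\,U_tg},
\end{equation}
where $A$ acts on the right side as multiplication by $A(w')$. This action preserves the Hermite degree in $z$. The addition formula for Hermite polynomials gives
\begin{equation}\label{eq:bidegree}
U_tf=\sum_{i,j\ge0}t^i(1-t^2)^{j/2}f_{ij},\qquad\|f_{ij}\|^2=\binom{i+j}i\|f_{i+j}\|^2 .
\end{equation}
Here $f_{ij}$ has Hermite degree $i$ in $w'$ and $j$ in $z$. It depends linearly on $f_{i+j}$ and does not depend on $t$.

\subsection{Multiplication by $P$ is almost banded}

We claim that
\begin{equation}\label{eq:band}
\|\Pi_{>N}(Pf)\|\le2^{-m}\|f\|\qquad\text{if }\deg f\le N-m .
\end{equation}
Let $t\le\delta$, and let $g$ have only components of degree $p>N$. The function $AU_tf$ has degree at most $N-m$ in $z$. By~\eqref{eq:bidegree}, the part of $U_tg_p$ that has degree at most $N-m$ in $z$ has squared norm $\|g_p\|^2$ times
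\[
\Prob\big[\mathrm{Bin}(p,1-t^2)\le N-m\big]\le\Prob\big[\mathrm{Bin}(N,t^2)\ge m\big]\le(Nt^2)^m\le4^{-m}.
\]
These parts are orthogonal for different $p$. So~\eqref{eq:dilate} gives $|\ip g{(T_tA)f}|\le2^{-m}\|g\|\,\|f\|$. Averaging over $t$ proves~\eqref{eq:band}.

\subsection{Positivity under an exponential weight}

Put $\beta=1/(8(m+1)^2)$ and $Wf=\sum_pe^{\beta p}f_p$. We claim that
\begin{equation}\label{eq:accretive}
\ip{Wf}{P\,W^{-1}f}\ge-2^{1-m}\|f\|^2\qquad\text{if }\deg f\le N .
\end{equation}
Define $F_j(t)=\sum_it^if_{ij}$. Replacing $f$ by $W^{\pm1}f$ replaces $F_j(t)$ by $e^{\pm\beta j}F_j(e^{\pm\beta}t)$. The factors $e^{\pm\beta j}$ cancel in~\eqref{eq:dilate}, so
\begin{equation}\label{eq:weighted}
\ip{Wf}{P\,W^{-1}f}=\sum_{j\le N}\frac1\delta\int_0^\delta(1-t^2)^j\,\big\langle F_j(e^\beta t),\,A\,F_j(e^{-\beta}t)\big\rangle\,dt .
\end{equation}

\paragraph{Truncation:}
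Let $\overline F_j$ consist of the terms of $F_j$ with $i\le m$. For $0\le t\le e^\beta\delta$ we have $Nt^2\le1/4$, and~\eqref{eq:bidegree} gives
\[
\sum_j\|\overline F_j(t)\|^2\le\sum_j\|F_j(t)\|^2\le e^{1/4}\|f\|^2,
\qquad
\sum_j\|F_j(t)-\overline F_j(t)\|^2\le\frac{4^{-m}}3\|f\|^2 .
\]
Replacing each $F_j$ by $\overline F_j$ therefore changes~\eqref{eq:weighted} by at most $2e^{1/8}3^{-1/2}2^{-m}\|f\|^2\le2^{1-m}\|f\|^2$. It remains to show that each integral is nonnegative after this replacement.

\paragraph{Dilations of polynomials:}
Consider the operator $\mathcal D=t\,\frac d{dt}$ on polynomials of degree at most $m$ in $L^2[0,1]$. Let $\phi_0,\dots,\phi_m$ be the orthonormal Legendre basis, for which $\phi_i(1)=\sqrt{2i+1}$. The entry $\ip{\phi_i}{\mathcal D\phi_{i'}}$ is $0$ for $i>i'$ and is $i$ for $i=i'$. For $i<i'$, integration by parts shows that it equals $\phi_i(1)\phi_{i'}(1)$. Thus the norm of $\mathcal D$ is at most $\sum_{i\le m}(2i+1)=(m+1)^2$.

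The same bound holds on $[0,\delta]$ by scaling, and it extends to polynomials with values in a Hilbert space. Apply it to $\varphi(t)=A^{1/2}\overline F_j(t)$. The dilates $\varphi_\pm(t)=\varphi(e^{\pm\beta}t)$ equal $e^{\pm\beta\mathcal D}\varphi$. In the norm of $L^2[0,\delta]$, they therefore satisfy
\[
\|\varphi_\pm-\varphi\|\le(e^{1/8}-1)\|\varphi\|\le\tfrac17\|\varphi\| .
\]
The weight $(1-t^2)^j$ lies in $[7/8,1]$. Hence
\[
\int_0^\delta(1-t^2)^j\ip{\varphi_+(t)}{\varphi_-(t)}\,dt\ge\Big(\frac78-\frac27-\frac1{49}\Big)\|\varphi\|^2\ge0,
\]
which proves~\eqref{eq:accretive}.

\subsection{Resolvents and the square root}

Put $\lambda_0=2^{2-m}$, and let $\lambda\ge\lambda_0$. Regard the unit vector $u$ as a constant function. The operator $\Pi_{\le N}(P+\lambda)$ is positive definite on vector-valued polynomials of degree at most $N$. So there is such a polynomial $g$ with $\Pi_{\le N}(P+\lambda)g=u$.

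Let $f=Wg$. Taking the inner product of this equation with $W^2g$ gives
\[
\ip{Wf}{P\,W^{-1}f}+\lambda\|f\|^2=\ip fu\le\|f\| .
\]
By~\eqref{eq:accretive}, it follows that $\|g\|\le\|f\|\le2/\lambda$. Since $\beta(N-m)\ge m$, we also have $\|\Pi_{>N-m}\,g\|\le2^{-m}\|f\|$. Splitting $g$ at degree $N-m$ and using~\eqref{eq:band}, we find that
\[
\|(P+\lambda)g-u\|=\|\Pi_{>N}(Pg)\|\le2\cdot2^{-m}\|f\|\le\lambda_0/\lambda .
\]
The pointwise inverse $(P+\lambda)^{-1}$ has operator norm at most $1/\lambda$. Hence $\|g-(P+\lambda)^{-1}u\|\le\lambda_0/\lambda^2$.

Now let $Y_\lambda=P(P+\lambda)^{-1}=I-\lambda(P+\lambda)^{-1}$, so that $0\preceq Y_\lambda\preceq I$. We have shown that
\[
\|\Pi_{>N}(Y_\lambda u)\|\le\min\{1,\lambda_0/\lambda\}\qquad\text{for all }\lambda>0 .
\]
Finally, $P^{1/2}=\frac1\pi\int_0^\infty Y_\lambda\,\lambda^{-1/2}\,d\lambda$. Therefore
\[
\|\Pi_{>N}(P^{1/2}u)\|\le\frac4\pi\sqrt{\lambda_0}\le3\cdot2^{-m/2},
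\]
as claimed. \qed

\end{document}
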